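# Hubs Without Spillovers: Spurious Transmitters in Pairwise GFEVD Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Liu, and Rojas (2025) select the highest-degree stocks of a Minimum Spanning Tree (MST) built from pairwise Generalized Forecast Error Variance Decompositions (GFEVD). We ask what this procedure reports when $N$ stocks are statistically identical and none helps to forecast another. For every window length $W\gg(\log N)^3$, sampling error produces hubs of degree $N^{\theta+o(1)}$. We find the exponent and the joint limit law of the largest degrees, including its constant. If returns have any own-lag persistence and the horizon exceeds one, the estimated network also acquires a direction. Almost every edge points from an internal stock to a leaf, and each selected stock appears to transmit to almost the entire market. The largest hubs are always transmitters because the sampling variance of a sender effect exceeds that of a receiver effect. Keeping the larger directional share raises $\theta$ above its Pearson value, whereas averaging the two shares restores that value exactly. Under persistence, the GFEVD and Pearson portfolios are asymptotically disjoint, although their population networks are equivalent.

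**Keywords:** Variance Decomposition; Minimum Spanning Tree; Degree Centrality; Spurious Spillovers; Extreme Values.

**JEL Classification:** C32, C58, G11.

## 1. Introduction

A financial network is usually read through its most connected nodes. When the network comes from a variance decomposition, its edges also have directions, and a well-connected stock whose edges point outward is naturally interpreted as a source of shocks. To judge this interpretation, we need to know what the same procedure reports in a market that has no such source.

Lin, Liu, and Rojas (2025), hereafter LLR, provide a setting in which the question is precise. They fit a bivariate VAR(1) to every pair of stocks, keep the larger of the two GFEVD shares, construct an MST, and hold the $k$ stocks of highest degree. They prove that, without cross-lags, the population GFEVD tree is the tree of absolute innovation correlations. With equal own-lag coefficients, it is also the absolute Pearson tree, and every edge is equally strong in both directions. We study the *estimated* tree in this benchmark when there are many stocks.

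Our first objective is to determine how prominent the selected stocks appear. Estimation errors involving the same stock share a component, and the MST turns the extreme values of this component into hubs of polynomial degree. We derive their limit law. In particular, the degree gap at the selection cutoff diverges, even though the selection is asymptotically a uniform random draw.

Our second objective, and the main one, is to determine the direction of the edges. Since the population is symmetric, spurious transmitters and spurious receivers might seem equally likely. They are not. For every positive common correlation, every nonzero own-lag coefficient, and every horizon beyond one step, the selected stocks are transmitters with probability tending to one.

Our third objective is to compare the portfolios. We show that the population equivalence between GFEVD and Pearson correlation carries over to the selected stocks when returns are serially independent. With any fixed nonzero persistence, the two methods asymptotically have no selected stock in common.

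Section 2 discusses earlier work, and Section 3 states the results. Section 4 evaluates the formulas, Section 5 allows the stocks to differ, and Section 6 concludes. Appendix A contains the proofs.

## 2. Related Literature

### 2.1 Correlation-Based Trees and Their Hubs

Correlation trees were introduced to finance by Mantegna (1999). Bonanno et al. (2003) compared an empirical tree on 1,071 stocks with simulated trees. The largest degree was 115 in the data, about 7 for independent stocks, and about 718 in a fitted one-factor model. The independent case is related to the high-dimensional limit theory of Penrose (1996). We consider a common factor with equal or nearly equal loadings, so that sampling error determines the hubs.

Kalyagin, Koldanov, and Koldanov (2021) study the reliability of MST identification. Hero and Rajaratnam (2012) obtain Poisson approximations for hubs of thresholded correlation graphs under sparse dependence, which excludes a market factor. Shen and Kolaczyk (2026) relate top-$k$ recovery to degree gaps under independent edge errors. In our problem the errors are dependent, and their dependence creates the observed gaps.

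### 2.2 Extremes and Nearest Neighbors

The idea that an additive vertex effect concentrates nearest-neighbor relations on a few points goes back to Newman, Rinott, and Tversky (1983) and Newman and Rinott (1985). The phenomenon is known as hubness (Radovanović, Nanopoulos, and Ivanović, 2010), and we use this idea. Fan and Jiang (2019) derive the law of the largest sample correlation in an equicorrelated population. Heiny, Jiang, Pham, and Qi (2026) study maxima of related Gaussian fields.

These results concern symmetric scores, and either nearest neighbors or the largest entry. An MST degree also depends on connections throughout the graph, and a GFEVD edge is the outcome of a competition between two directions. Our analysis addresses both features.

### 2.3 Directional Connectedness

The generalized decomposition is due to Pesaran and Shin (1998), and its use in identifying net transmitters follows Diebold and Yilmaz (2012). Separating a directed score into sender, receiver, and pair effects is familiar from Warner, Kenny, and Stoto (1979). We calculate these effects for the sampling error of pairwise GFEVD. To our knowledge, their asymmetry, its consequences for the tree, and the limit law of the largest tree degrees have not been obtained before.

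## 3. Theoretical Framework

### 3.1 A Market Without Spillovers

Fix $0<\rho<1$, $|a|<1$, a horizon $H\ge1$, and a portfolio size $k$. Returns are the stationary solution of

$$
r_{i,t}=\mu_i+a\,r_{i,t-1}+v_i u_{i,t},\qquad
u_{i,t}=\sqrt\rho\,f_t+\sqrt{1-\rho}\,e_{i,t},
\tag{3.1}
$$

where $v_i>0$ and all $f_t,e_{i,t}$ are independent standard normal variables. Each pair is a correctly specified VAR(1) with coefficient matrix $a\mathbf I_2$. Every normalized population cross-share equals $\rho^2/(1+\rho^2)$.

We observe $t=0,\dots,n$, so that $W=n+1$. All limits are taken as

$$
N\to\infty,\qquad W/(\log N)^3\to\infty.
\tag{3.2}
$$

The window may therefore be much smaller or much larger than the number of stocks. We write "whp" for "with probability tending to one."

For each pair $(i,j)$, least squares with an intercept gives $(\widehat{\mathbf A},\widehat{\boldsymbol\Sigma})$. The normalized GFEVD share is

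$$
\widehat\omega_{j\to i}=\frac{C_2}{C_1+C_2},\qquad
C_b=\widehat\sigma_{bb}^{-1}\sum_{p=0}^{H-1}\bigl(\widehat{\mathbf A}^{p}\widehat{\boldsymbol\Sigma}\bigr)_{1b}^{2}.
$$

We compare three trees:

- $T^G$ uses the primary cost of LLR, $1-\max\{\widehat\omega_{j\to i},\widehat\omega_{i\to j}\}$.
- $T^M$ uses their mean cost, $1-(\widehat\omega_{j\to i}+\widehat\omega_{i\to j})/2$.
- $T^P$ uses the Pearson distance. All sample correlations are positive whp, so the signed and absolute versions agree.

For a given tree, $g_i$ is the degree of stock $i$, and $g_{(1)}\ge g_{(2)}\ge\cdots$ are the ordered degrees. The selected set is $S_k$, with any tie-breaking rule, and the selection gap is $\Delta_k=g_{(k)}-g_{(k+1)}$.

### 3.2 Sender and Receiver Effects

Define

$$
\lambda=\sqrt{1-a^2}\;\frac{\sum_{p=1}^{H-1}p\,a^{2p-1}}{\sum_{p=0}^{H-1}a^{2p}},\qquad
\kappa_0=\rho-\frac{\rho^2}{2},\qquad
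\kappa_G=\frac{\kappa_0+\lambda^2\rho/(1-\rho)}{1+\lambda^2}.
\tag{3.3}
$$

The parameter $\lambda$ measures how strongly an estimated cross-lag enters the share. It is nonzero exactly when $a\ne0$ and $H\ge2$.

**Proposition 1 (Asymmetry of the sampling error).** After an increasing transformation common to all pairs, $\widehat\omega_{j\to i}$ equals

$$
\alpha_i+\beta_j+\xi_{ij}+o_p\bigl((\log N)^{-1/2}\bigr),
$$

uniformly over $i\neq j$. Given the factor path, $(\alpha_i,\beta_i)$ depends only on the shocks of stock $i$. The term $\xi_{ij}$ is bilinear in the shocks of the two stocks and has variance one. The conditional variances satisfy, in probability,

$$
\operatorname{Var}\beta_j\to\kappa_G,\qquad
\operatorname{Var}\alpha_i\to\kappa_G-\frac{\lambda^2\rho^2}{1+\lambda^2}.
\tag{3.4}
$$

The mean share and the Pearson correlation have symmetric expansions of the same kind, with $\alpha=\beta$ and limiting variance $\kappa_0$.

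To see where the asymmetry comes from, suppose that the past idiosyncratic shocks of stock $j$ happen to be correlated with the current factor in the sample. Stock $j$ then appears to forecast every other stock. A stock can also appear, by accident, to follow the factor. That accident has a smaller effect because the regression includes the stock's own lag, which absorbs part of the lagged factor. Equation (3.4) gives the net difference after all terms are counted.

### 3.3 The Size of the Hubs

Let $\bar\Phi$ be the standard normal tail function, and define $b_N$ by $\bar\Phi(b_N)=1/N$. For $\kappa>0$, set

$$
\theta=1-\bigl(\sqrt{1+\kappa}-\sqrt\kappa\bigr)^2,\qquad
D_N=N\bar\Phi\bigl(\sqrt{1-\theta}\,b_N\bigr)
\sim\frac{1}{\sqrt{1-\theta}}\left(\frac{N}{\sqrt{4\pi\log N}}\right)^{\theta}.
\tag{3.5}
$$

**Proposition 2 (Largest degrees).** Take $\kappa=\kappa_G$ for $T^G$ and $\kappa=\kappa_0$ for $T^M$ and $T^P$. Each tree has $N-o_p(N)$ leaves, and

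$$
\frac{(g_{(1)},\dots,g_{(k)})}{D_N}\ \Rightarrow\
\Gamma(2-\theta/2)\,\bigl(\Pi_1^{-\theta/2},\dots,\Pi_k^{-\theta/2}\bigr),
\tag{3.6}
$$

where $\Pi_1<\Pi_2<\cdots$ are the arrival times of a unit-rate Poisson process. The selected stocks are whp those with the $k$ largest sender effects $\beta_j$.

The exponent has a simple explanation. Write $L=\sqrt{2\log N}$. A typical stock $i$ attaches to the maximizer of $\beta_j+\xi_{ij}$, and this maximum is approximately $\sqrt{1+\kappa}\,L$. The largest sender effect is approximately $\sqrt\kappa\,L$. Pair noise makes up the difference for $N^{\theta+o(1)}$ stocks. The proof must also show that the hub gains few edges through the opposite direction or at later stages of the MST construction.

**Corollary 1 (Selection gap and symmetrization).** For each tree and $0<x<1$,

$$
\mathbb P\bigl(\Delta_k>x\,g_{(k)}\bigr)\to(1-x)^{2k/\theta}.
$$

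If $a\ne0$ and $H\ge2$, the exponent of $T^G$ is strictly larger than the common exponent of $T^M$ and $T^P$.

The first statement follows from (3.6) with $k+1$ in place of $k$, since $\Pi_k/\Pi_{k+1}$ has distribution function $y^k$. The second follows because $\theta$ increases with $\kappa$ and $\rho/(1-\rho)>\kappa_0$. The gap is thus of order $D_N$, although $S_k$ is within $o(1)$ in total variation of a uniformly chosen set.

### 3.4 The Direction of the Network

Orient an edge from $j$ to $i$ when $\widehat\omega_{j\to i}>\widehat\omega_{i\to j}$.

**Proposition 3 (Spurious transmitters).** Suppose that $a\ne0$ and $H\ge2$, and let $\theta$ be the exponent of $T^G$. There is a constant $c>0$ such that the following statements hold.

1. Whp, every stock has at most $N^{\theta-c}$ incoming edges in $T^G$. Hence a fraction $1-o_p(1)$ of the edges at each selected stock point outward.
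2. All but $o_p(N)$ stocks are leaves whose only edge points toward them.
3. Whp, each selected stock $h$ satisfies $\widehat\omega_{h\to i}>\widehat\omega_{i\to h}$ for all but $N^{1-c}$ stocks $i$.
4. Whp, for each selected stock $h$, the pairwise Granger $t$-statistic for $h\to i$ exceeds $c\sqrt{\log N}$ in absolute value for all but $N^{1-c}$ stocks $i$.

Under the primary cost, a stock can attach either to its best apparent sender or to its best apparent receiver. By (3.4), the first search is over variables with a larger variance. Its advantage grows like $\sqrt{\log N}$, so it prevails for almost every stock. The last statement shows that Granger tests at any fixed level, run on the same window, would appear to confirm the leadership of the selected stocks.

### 3.5 GFEVD and Pearson Portfolios

**Proposition 4 (Agreement and disagreement).** If $a=0$, then $T^G$ and $T^P$ share $N-o_p(N)$ edges and whp select the same stocks. If $a\ne0$, they share $o_p(N)$ edges and whp select disjoint sets of stocks.

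Under persistence, the two sender effects are imperfectly correlated, and their extremes occur at different stocks. Disagreement between the two portfolios therefore does not establish the presence of cross-lag information.

## 4. Numerical Illustration

Table 1 evaluates (3.5) at the universe size and horizon used by LLR.

**Table 1. Hub Exponents and Degree Scales for $N=451$ and $H=10$**

| $\rho$ | $a$ | $\theta$, Pearson or mean cost | $\theta$, primary cost | $D_N$, Pearson or mean cost | $D_N$, primary cost |
|---|---|---|---|---|---|
| 0.3 | 0 | 0.621 | 0.621 | 18 | 18 |
| 0.3 | 0.05 | 0.621 | 0.622 | 18 | 18 |
| 0.5 | 0.8 | 0.686 | 0.792 | 25 | 44 |

These entries are values of asymptotic formulas and do not come from simulations. Hubs require no persistence, but the directional asymmetry is proportional to $\lambda^2/(1+\lambda^2)$. It should be weak at this universe size for daily returns, and more relevant for persistent series such as volatilities. The table is not a model of the LLR sample, in which the two trees overlap substantially and cutoff ties are common.

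## 5. Robustness to Unequal Loadings

In (3.1), all population trees are tied. To remove the ties, replace $\rho$ for stock $i$ by

$$
\rho_i=\rho+2(1-\rho)\,\nu\,\zeta_i/\sqrt n,
\tag{5.1}
$$

where $\nu>0$ is fixed and the $\zeta_i$ are standard normal, independent of each other and of the shocks. We set $\rho_i=\rho$ if (5.1) falls outside $(0,1)$, which whp happens for no stock. The population correlations are $\sqrt{\rho_i\rho_j}$. All three population trees are now the same star, centered at the stock with the largest loading.

**Proposition 5 (A true hub is missed).** Under (5.1), Propositions 2–4 hold with the following values of $\kappa$ for $T^G$, $T^M$, and $T^P$, respectively:

$$
\kappa_G+\frac{\nu^2}{1+\lambda^2},\qquad
\kappa_0+\frac{\nu^2}{1+\lambda^2/2},\qquad
\kappa_0+\nu^2\,\frac{1-a^2}{1+a^2}.
$$

Whp, none of the three methods selects the center of the population star.

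The conclusions thus persist when the dispersion of the loadings is any fixed multiple of their sampling error.

## 6. Discussion and Conclusion

A pairwise GFEVD tree can have dominant hubs, wide degree gaps, and a nearly uniform direction of transmission in a market with no cross-lag effects. For identical stocks, a longer window does not remove these features, because the tree depends on the ordering of the estimation errors and not on their size. The symmetrization rule also matters: keeping the stronger direction enlarges the hubs by a power of $N$, whereas averaging gives the Pearson exponent. Evidence of market leadership should therefore be compared with a benchmark that retains the common factor and own-lag persistence.

The analysis assumes Gaussian shocks, one factor, and a common own-lag coefficient. We do not give finite-sample error bounds, and we do not treat the third rule considered by LLR, which keeps the weaker direction. Markets with sectors or fixed differences in loadings also remain open.

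## Appendix A. Proofs for the Theoretical Framework

Throughout, $L=\sqrt{2\log N}$ and $\epsilon_N=L/\sqrt n$. Condition (3.2) gives $\epsilon_N=o(L^{-2})$. Positive constants $c,C$ may change from line to line. We work under (5.1) with $\nu\ge0$, which includes (3.1).

### A.1 Proof of Proposition 1: Expansion of the Scores

The estimates are invariant to the location and scale of each series, so take $\mu_i=0$ and $v_i=1$. Put

$$
\langle x,y\rangle=n^{-1/2}\sum_{t=1}^n x_ty_t,\qquad
y_{i,t}=\sqrt{1-a^2}\,r_{i,t-1},\qquad
V_{ij}=\frac{\langle u_i,\,y_j-\rho y_i\rangle}{1-\rho}.
$$

Given the loadings, all series are Gaussian with bounded spectral densities. Concentration for Gaussian linear and quadratic forms and a union bound show that, whp, all sample means and second moments used below are within $O(\epsilon_N)$ of their expectations. Also whp, $\max_i|\rho_i-\rho|=O(\epsilon_N)$ and $\max_i(|r_{i,0}|+|r_{i,n}|)=O(L)$. All remainders below are uniform on this event.

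Let $\widetilde\rho_{ij}$ be the uncentered sample correlation of $u_i$ and $u_j$. The least-squares formulas give $\widehat{\mathbf A}-a\mathbf I=O(\epsilon_N)$, a residual correlation of $\widetilde\rho_{ij}+O(\epsilon_N^2)$, and

$$
\widehat A_{12}=\frac{\sqrt{1-a^2}}{1-\rho^2}\,\frac{(1-\rho)V_{ij}}{\sqrt n}+O(\epsilon_N^2).
\tag{A.1}
$$

For unit innovation variances and correlation $\rho$,

$$
\frac{\omega_{j\to i}}{1-\omega_{j\to i}}
=\frac{\sum_{p<H}\bigl(\rho(\mathbf A^p)_{11}+(\mathbf A^p)_{12}\bigr)^2}
{\sum_{p<H}\bigl((\mathbf A^p)_{11}+\rho(\mathbf A^p)_{12}\bigr)^2}.
$$

At $\mathbf A=a\mathbf I$, the square root of this ratio is $\rho$, and $d(\mathbf A^p)=pa^{p-1}d\mathbf A$. The derivative of the square root with respect to $A_{12}$ is therefore $(1-\rho^2)\lambda/\sqrt{1-a^2}$. Its derivatives with respect to the other entries vanish. Hence

$$
\sqrt{\frac{\widehat\omega_{j\to i}}{1-\widehat\omega_{j\to i}}}
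=\widetilde\rho_{ij}+\frac{1-\rho}{\sqrt n}\,\lambda V_{ij}+O(\epsilon_N^2).
\tag{A.2}
$$

For the Pearson correlation, multiply the recursions for $r_i$ and $r_j$ and sum over $t$. With $\lambda_\infty=a/\sqrt{1-a^2}$,

$$
(1-a^2)\langle r_i,r_j\rangle=\langle u_i,u_j\rangle
+\lambda_\infty\bigl(\langle u_i,y_j\rangle+\langle u_j,y_i\rangle\bigr)+O(L^2/\sqrt n).
$$

This also holds for $i=j$. Linearizing the correlation coefficient gives

$$
\widehat\rho_{ij}=\widetilde\rho_{ij}+\frac{1-\rho}{\sqrt n}\,\lambda_\infty(V_{ij}+V_{ji})+O(\epsilon_N^2).
$$

The mean share is obtained by linearizing $x^2/(1+x^2)$ in (A.2) and averaging the two directions. After increasing transformations, all three scores thus equal

$$
\frac{\sqrt n(\widetilde\rho_{ij}-\rho)}{1-\rho}+\lambda_1V_{ij}+\lambda_2V_{ji}+O(L^2/\sqrt n),
\tag{A.3}
$$

where $(\lambda_1,\lambda_2)$ is $(\lambda,0)$ for the directed share, $(\lambda/2,\lambda/2)$ for the mean share, and $(\lambda_\infty,\lambda_\infty)$ for Pearson.

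Define $E_{i,t}=\sqrt{1-a^2}\sum_{p\ge1}a^{p-1}e_{i,t-p}$, and define $F_t$ from $f$ in the same way. Set

$$
\begin{aligned}
\chi_i&=\sqrt{\rho(1-\rho)}\,\langle f,e_i\rangle-\tfrac\rho2\bigl(\langle e_i,e_i\rangle-\sqrt n\bigr)+\nu\zeta_i,\\
\psi_i^+&=\sqrt{\rho/(1-\rho)}\,\langle f,E_i\rangle,\\
\psi_i^-&=-\rho\,\psi_i^++\sqrt{\rho(1-\rho)}\,\langle F,e_i\rangle-\rho\langle e_i,E_i\rangle.
\end{aligned}
$$

Substituting the factor representation gives, with errors $O(L^2/\sqrt n)$,

$$
\begin{aligned}
\frac{\sqrt n(\widetilde\rho_{ij}-\rho)}{1-\rho}&\simeq\rho\bigl(\langle f,f\rangle-\sqrt n\bigr)+\chi_i+\chi_j+\langle e_i,e_j\rangle,\\
V_{ij}&\simeq\rho\langle f,F\rangle+\psi_i^-+\psi_j^++\langle e_i,E_j\rangle.
\end{aligned}
\tag{A.4}
$$

Unequal loadings enter only through $\sqrt{\rho_i\rho_j}$, because their effect on the centered sample moments is $O(\epsilon_N^2)$. Remove the terms common to all pairs and divide (A.3) by $\sigma=(1+\lambda_1^2+\lambda_2^2)^{1/2}$. The result is $\alpha_i+\beta_j+\xi_{ij}+o(1/L)$, where

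$$
\begin{gathered}
\sigma\alpha_i=\chi_i+\lambda_1\psi_i^-+\lambda_2\psi_i^+,\qquad
\sigma\beta_i=\chi_i+\lambda_1\psi_i^++\lambda_2\psi_i^-,\\
\sigma\xi_{ij}=\langle e_i,e_j\rangle+\lambda_1\langle e_i,E_j\rangle+\lambda_2\langle E_i,e_j\rangle.
\end{gathered}
\tag{A.5}
$$

Since $E_{i,t}$ and $F_t$ involve only earlier shocks, the three terms in $\sigma\xi_{ij}$ are uncorrelated, and $\operatorname{Var}\xi_{ij}=1$. For the same reason,

$$
\langle f,e_i\rangle,\quad\langle f,E_i\rangle,\quad\langle F,e_i\rangle,\quad\langle e_i,E_i\rangle,\quad\langle e_i,e_i\rangle
$$

are uncorrelated, with variances $1,1,1,1,2$. Thus $\chi_i$ is uncorrelated with $\psi_i^\pm$, and

$$
\operatorname{Var}\chi_i=\kappa_0+\nu^2,\quad
\operatorname{Var}\psi_i^+=\frac\rho{1-\rho},\quad
\operatorname{Var}\psi_i^-=\frac\rho{1-\rho}-\rho^2,\quad
\operatorname{Var}(\psi_i^++\psi_i^-)=2\kappa_0.
\tag{A.6}
$$

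Conditioning on the factor affects only the covariances among the first three statistics. These are quadratic forms in the standard Gaussian vector $(F_1,f_1,\dots,f_n)$ with operator norm $O(1/n)$. They are whp within $O(\epsilon_N)$ of their means. Equations (A.5) and (A.6) now give (3.4), and also the values of $\kappa$ in Proposition 5. ∎

### A.2 Tail Estimates

From now on, we condition on a factor path for which these covariance estimates hold. The vectors $z_i=(\zeta_i,E_{i,1},e_{i,1},\dots,e_{i,n})$ are independent and standard Gaussian. Call

$$
Y(z)=v^\top z+z^\top Qz-\operatorname{tr}Q
$$

a *form* if $Q$ is symmetric, $\operatorname{Var}Y\le C$, and $\|Q\|_{\rm op}\le C/\sqrt n$. The map $z_i\mapsto E_i$ has bounded operator norm, so $\alpha_i$, $\beta_i$, and $\psi_i^\pm$ are forms in $z_i$. Moreover, $\xi_{ij}=z_i^\top Kz_j$ with $\|K\|_F=1$ and $\|K\|_{\rm op}\le C/\sqrt n$.

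**Lemma A.1.**

(a) If a form has variance $s^2+o(L^{-2})$ with $s>0$, then $\mathbb P(Y>sx)=(1+o(1))\bar\Phi(x)$, uniformly for $x\le CL$.

(b) Consider a fixed number of forms $Y_l$ with covariances tending to zero and variances at most $s_l^2+o(1)$, where $s_l>0$. For fixed $x_l>0$,

$$
\mathbb P(Y_l\ge x_lL\text{ for all }l)\le N^{-\sum_l x_l^2/s_l^2+o(1)}.
$$

Equality holds if the variances converge to $s_l^2$.

*Proof.* For $r\ge3$, the $r$th cumulant of a form is

$$
2^{r-1}(r-1)!\operatorname{tr}Q^r+2^{r-3}r!\,v^\top Q^{r-2}v,
$$

which is at most $r!(C/\sqrt n)^{r-2}$ in absolute value. We use the following consequence of Lemma 2.3 of Saulis and Statulevičius (1991). If a standardized variable $Z$ has cumulants bounded in absolute value by $r!/\Delta^{r-2}$ for $r\ge3$, and $\Delta$ is large, then

$$
\bigl|\log\bigl(\mathbb P(Z\ge x)/\bar\Phi(x)\bigr)\bigr|\le C(1+x^3)/\Delta\qquad(0\le x\le c\Delta).
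$$

Apply this to the standardizations of $Y$ and $-Y$, noting that $L^3/\sqrt n\to0$. Replacing the exact standard deviation by $s$ moves an argument of size $O(L)$ by $o(1/L)$. This proves (a).

The cumulant bound also gives, for fixed $t_l$,

$$
L^{-2}\log\mathbb E\exp\Bigl(L\sum_l t_lY_l\Bigr)=\tfrac12\operatorname{Var}\Bigl(\sum_l t_lY_l\Bigr)+o(1).
$$

Chernoff's inequality gives the upper bound in (b), and the Gärtner–Ellis theorem gives the lower bound. ∎

The lemma holds along every sequence of forms satisfying its assumptions, so it is uniform in the applications below.

Call $z$ *regular* if $|Kz|^2$ and $|K^\top z|^2$ are within $C\epsilon_N$ of one, and the inner products of $Kz$ and $K^\top z$ with the linear coefficients of $\alpha$ and $\beta$ are at most $C\epsilon_N$ in absolute value. Call a pair $z,z'$ regular if both vectors are regular and $|z^\top K^\top Kz'|+|z^\top KK^\top z'|\le C\epsilon_N$. We impose these conditions for all combinations of the matrices and forms of the three methods. For large $C$, Gaussian concentration bounds the probability of irregularity by $N^{-10}$. Hence all pairs are regular whp.

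Given a regular $z_i$, the variables $\xi_{ij}$ and $\xi_{ji}$ are Gaussian linear forms in $z_j$. Their variances are $1+o(L^{-2})$, and their covariances with $\alpha_j$ and $\beta_j$ are $o(L^{-2})$.

We repeatedly count conditionally independent events. By the binomial Chernoff bounds, a count with mean at most $N^{m+o(1)}$ is at most $N^{\max(m,0)+o(1)}$. A count with mean at least $N^{m-o(1)}$, where $m>0$, is at least $N^{m-o(1)}$. Both statements fail with probability smaller than every power of $1/N$, so they can be applied simultaneously to all stocks.

### A.3 Degrees in the Estimated Tree

Let $X_{ij}=\alpha_i+\beta_j+\xi_{ij}$, and let $\widehat X_{ij}$ be the transformed estimated score. Section A.1 gives $\max|\widehat X_{ij}-X_{ij}|\le\delta$ whp, for a deterministic $0<\delta=o(1/L)$. The tree is a maximum spanning tree for $w_{ij}=\max\{\widehat X_{ij},\widehat X_{ji}\}$.

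Let $\tau_+^2$ and $\tau_-^2$ be the limiting variances of $\beta$ and $\alpha$. There are two cases:

- In the *symmetric case*, $\lambda_1=\lambda_2$ and $X_{ij}=X_{ji}$.
- In the *directed case*, which is $T^G$ with $\lambda\neq0$, we have $0<\tau_-<\tau_+$.

Put $s_\pm=(1+\tau_\pm^2)^{1/2}$ and $q_\pm=s_\pm-\tau_\pm$, and abbreviate $\tau_+,s_+,q_+$ to $\tau,s,q$. Then

$$
\theta=1-q^2,\qquad \tau q=\theta/2,\qquad sq=1-\theta/2,\qquad q\le q_-<1,
$$

and $q<q_-$ in the directed case. Fix a sufficiently small $\varepsilon>0$ and define

$$
\begin{gathered}
Y_{ij}=\beta_j+\xi_{ij},\qquad J(i)=\arg\max_{j\ne i}Y_{ij},\qquad x_h=L(\beta_h/\tau-b_N),\\
\mathcal A=\{i:\alpha_i\ge(\tau_-^2/s_--\varepsilon)L\},\qquad
\mathcal B=\{j:\beta_j\ge(\tau_+^2/s_+-\varepsilon)L\}.
\end{gathered}
$$

**Lemma A.2.**

(a) $\max_h\bigl|g_h/D_N-\Gamma(2-\theta/2)\,e^{\theta x_h/2}\bigr|\to0$ in probability.

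(b) In the directed case, whp every $h$ has at most $N^{\theta-c}$ tree neighbors $i$ with $\widehat X_{hi}\ge\widehat X_{ih}$.

(c) We have $|\mathcal B|=o_p(N)$. All but $o_p(N)$ stocks $i$ are leaves attached to $J(i)\in\mathcal B$ and, in the directed case, satisfy $\widehat X_{iJ(i)}>\widehat X_{J(i)i}$.

*Proof.*

**Step 1: Stocks in $\mathcal A\cup\mathcal B$ lie in large clusters.** Set

$$
\gamma_\pm=\frac{\tau_\pm^2}{s_\pm^2}-\Bigl(\frac{\tau_\pm}{s_\pm}-\frac{\varepsilon}{\tau_\pm}\Bigr)^2>0,\qquad
m_\pm=s_\pm^{-2}+\gamma_\pm<1,\qquad
\Lambda=s_++s_--1.
$$

By Lemma A.1, $\mathbb P(i\in\mathcal A)=N^{m_--1+o(1)}$ and $\mathbb P(j\in\mathcal B)=N^{m_+-1+o(1)}$. In particular, $|\mathcal B|\le N^{m_++o(1)}$ whp. We claim that, whp, every stock in $\mathcal A\cup\mathcal B$ is joined to at least $N^{m_+-\varepsilon}$ members of $\mathcal B$ by paths whose scores all exceed $\Lambda L$.

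Allow a move from $j\in\mathcal B$ to $i\in\mathcal A$ if $\xi_{ij}\ge L/s_-$. Allow a move from $i\in\mathcal A$ to $j\in\mathcal B$ if $\xi_{ij}\ge L/s_+$. Either move has

$$
X_{ij}\ge(s_++s_--1/s_--2\varepsilon)L>\Lambda L+\delta.
$$

Fix a starting stock and divide the others into a constant number of layers of nearly equal size. Reveal one layer per move, and stop if an irregular pair appears, which whp never happens.

Suppose that the current layer contains at least $N^{p-o(1)}$ reached members of $\mathcal B$, where $p\ge0$. Keep a nonempty subset $S$ of size $N^{p'+o(1)}$, where $p'=\min(p,s_-^{-2})$. For $i$ in the next layer, let $Z$ count the allowed moves from $S$ to $i$. Lemma A.1(b), applied to two and to three forms in $z_i$, gives

$$
\mathbb EZ=N^{m_--1+p'-s_-^{-2}+o(1)},\qquad
\mathbb EZ^2\le\mathbb EZ+N^{m_--1+2(p'-s_-^{-2})+o(1)}\le N^{o(1)}\,\mathbb EZ.
$$

Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge N^{-1+p'+\gamma_--o(1)}$. These events are conditionally independent across the new layer, so the exponent $p$ becomes at least $\min(p+\gamma_-,m_-)$.

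In the same way, a move from $\mathcal A$ to $\mathcal B$ takes $p$ to at least $\min(p+\gamma_+,m_+)$. Since $m_-\ge s_+^{-2}$, two moves starting in $\mathcal B$ take $p$ to at least $\min(p+\gamma_-+\gamma_+,m_+)$. A bounded number of moves reaches $m_+$. A union bound over the starting stock proves the claim.

**Step 2: The best competing sender.** Define

$$
t_{ij}=L(Y_{ij}/s-b_N),\qquad
G_{ih}=\max_{j\ne i,h}t_{ij},\qquad
G_{ih}^{\mathcal B}=\max_{j\in\mathcal B\setminus\{i,h\}}t_{ij}.
$$

Condition on a regular $z_i$. By Lemma A.1(a), $N\mathbb P(t_{ij}>t)\to e^{-t}$ for fixed $t$. Since the normal hazard rate at $x$ is at least $x$, we also have $N\mathbb P(t_{ij}>-r)\ge\frac12e^{r/2}$ for $0\le r\le L$.

If $t_{ij}\ge-L$ and $j\notin\mathcal B$, then

$$
Y_{ij}\ge(s-o(1))L,\qquad(\tau^2/s^2)Y_{ij}-\beta_j\ge(\varepsilon-o(1))L.
$$

These two forms are asymptotically uncorrelated, so

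$$
\mathbb P(t_{ij}\ge-L,\ j\notin\mathcal B\mid z_i)\le N^{-1-c}.
\tag{A.7}
$$

Consequently, both $G_{ih}$ and $G_{ih}^{\mathcal B}$ have limiting distribution function $\exp(-e^{-t})$, and

$$
\mathbb P(G_{ih}^{\mathcal B}\le-r\mid z_i)\le\exp(-e^{r/2}/5),\qquad0\le r\le L.
\tag{A.8}
$$

These statements remain true if a bounded number of further indices are omitted from the maxima. By (A.8), whp $G_{ih}^{\mathcal B}\ge-L+1$ for all $i\neq h$.

Given a regular pair $z_i,z_{i'}$, the variance of $Y_{ij}+Y_{i'j}$ tends to $4\tau^2+2<4s^2$. Hence $\mathbb P(t_{ij}>t,\ t_{i'j}>t')=o(1/N)$ for fixed $t,t'$. The two maxima, with both $i$ and $i'$ omitted, are therefore asymptotically independent.

Put $\eta=3\delta L\to0$, and define

$$
\begin{aligned}
U_h^+&=\#\{i\ne h:\ z_i\text{ regular},\ t_{ih}\ge\max(G_{ih}^{\mathcal B}-\eta,\,-L)\},\\
U_h^-&=\#\{i\ne h:\ z_i\text{ regular},\ t_{ih}\ge\max(G_{ih}+\eta,\,-L)\}.
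\end{aligned}
$$

Then $U_h^-\le U_h^+$.

**Step 3: An upper bound on every degree.** We show that, whp,

$$
g_h\le U_h^++N^{\theta-c}\qquad\text{for all }h.
\tag{A.9}
$$

Since $N\bar\Phi(L)\to0$, whp all $\beta_h\le\tau_+L$ and all $\alpha_h\le\tau_-L$. Each tree neighbor $i$ of $h$ belongs to at least one of three classes.

*First class: $w_{ih}>\Lambda L$.* In this class,

$$
\alpha_i+\xi_{ih}\ge(\Lambda-\tau_+)L-\delta\quad\text{or}\quad
\beta_i+\xi_{hi}\ge(\Lambda-\tau_-)L-\delta.
$$

Given a regular $z_h$, these forms in $z_i$ have limiting standard deviations $s_-$ and $s_+$, respectively. Moreover,

$$
\Lambda-\tau_\pm=s_\mp-1+q_\pm>s_\mp q.
$$

Each event therefore has probability at most $N^{-q^2-c}$. The class has at most $N^{\theta-c}$ members, simultaneously for all $h$.

*Second class: $w_{ih}\le\Lambda L$, and $w_{ij}>w_{ih}$ for some $j\in(\mathcal A\cup\mathcal B)\setminus\{i,h\}$.* Delete the tree edge $ih$. No edge across the resulting cut has a score above $w_{ih}$. The side containing $i$ thus contains $j$ and, by Step 1, at least $N^{m_+-\varepsilon}$ members of $\mathcal B$. These sides are disjoint for different neighbors of $h$. The class has at most $N^{2\varepsilon}\le N^{\theta-c}$ members.

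*Third class: $w_{ih}\ge w_{ij}$ for all $j\in(\mathcal A\cup\mathcal B)\setminus\{i,h\}$.* In the symmetric case, or if $w_{ih}=\widehat X_{ih}$, we have $Y_{ih}\ge Y_{ij}-2\delta$ for all these $j$. Hence $i$ is counted by $U_h^+$.

It remains to consider the directed case with $w_{ih}=\widehat X_{hi}$. Whp, every $i$ has at least two stocks $j\in\mathcal A\setminus\{i\}$ with $\xi_{ji}\ge L/s_-$, because their conditional expected number is $N^{\gamma_-+o(1)}$. Choose such a $j\neq h$. From $\widehat X_{hi}\ge\widehat X_{ji}$,

$$
\alpha_h+\xi_{hi}\ge\alpha_j+\xi_{ji}-2\delta\ge(s_--\varepsilon)L-2\delta.
$$

Thus $\xi_{hi}\ge(q_--2\varepsilon)L$. Since $q_--2\varepsilon>q$, at most $N^{\theta-c}$ stocks $i$ satisfy this inequality, simultaneously for all $h$. This proves both (A.9) and part (b).

**Step 4: Stocks with smaller sender effects.** Condition on a regular $z_h$. Then

$$
t_{ih}=\bigl(\tau x_h+L(\xi_{ih}-qb_N)\bigr)/s,
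$$

and the $\xi_{ih}$ are independent Gaussian variables with variance $1+o(L^{-2})$. Write $p_N=D_N/N$. For bounded $t$ and $x_h$,

$$
\mathbb P(t_{ih}\ge t\mid z_h)=(1+o(1))\,p_N\,e^{\theta x_h/2-(1-\theta/2)t}.
\tag{A.10}
$$

Log-concavity of the Gaussian tail also gives, for all $t$ and $x_h$,

$$
\mathbb P(t_{ih}\ge t\mid z_h)\le2p_N\,e^{q'(\tau x_h-st)},\qquad q'=q+o(1).
\tag{A.11}
$$

Let $\Psi(t)=1$ for $t>-1$ and $\Psi(t)=\exp(-e^{-(t+1)/2}/5)$ otherwise. Fix distinct $i_1,\dots,i_M\neq h$ and condition on their vectors as well. Omitting these indices from the maxima only enlarges the event that all of them are counted by $U_h^+$. By (A.8), its conditional probability is at most

$$
\min_l\Psi(t_{i_lh})\le\prod_{l=1}^M\Psi(t_{i_lh})^{1/M}.
\tag{A.12}
$$

The factors are independent given $z_h$, and $\Psi$ decays doubly exponentially at $-\infty$. Integrating with (A.11) gives, for $x_h\le0$,

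$$
\mathbb E\bigl[U_h^+(U_h^+-1)\cdots(U_h^+-M+1)\mid z_h\bigr]\le\bigl(C_MD_Ne^{\theta x_h/4}\bigr)^M.
$$

Take $M\ge8/\theta$. For fixed $d>0$, Markov's inequality gives $\mathbb P(U_h^+\ge dD_N\mid z_h)\le C_de^{2x_h}$. Lemma A.1(a) and log-concavity give $N\mathbb P(x_h\ge-r)\le2e^{3r/2}$ for all $r\ge0$. Summing over unit intervals yields

$$
\mathbb P\bigl(U_h^+\ge dD_N\text{ for some }h\text{ with }x_h\le-R\bigr)\le C_de^{-R/2}+o(1).
\tag{A.13}
$$

**Step 5: Stocks with extreme sender effects.** Condition on a regular $z_h$ with $|x_h|\le R$. By Step 2 and (A.10),

$$
\begin{aligned}
\frac{\mathbb E[U_h^\pm\mid z_h]}{D_N}
&=e^{\theta x_h/2}\int_{\mathbb R}e^{-e^{-t}}(1-\theta/2)e^{-(1-\theta/2)t}\,dt+o(1)\\
&=\Gamma(2-\theta/2)\,e^{\theta x_h/2}+o(1).
\end{aligned}
\tag{A.14}
$$

Bounds (A.11) and (A.12) control both tails of the integral. The same bounds, with the asymptotic independence in Step 2, show that $\mathbb E[U_h^+(U_h^+-1)\mid z_h]/D_N^2$ is at most the square of (A.14), up to $o(1)$. Irregular pairs are negligible because $N^{-10}=o(p_N^2)$.

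Chebyshev's inequality shows that $U_h^+/D_N$ concentrates at the value in (A.14). So does $U_h^-/D_N$, because $U_h^+-U_h^-$ is nonnegative and has mean $o(D_N)$.

If $i$ is counted by $U_h^-$, then $X_{ih}>X_{ij}+2\delta$ for all $j\ne i,h$. In the symmetric case, $ih$ is therefore the strictly best edge at $i$ and belongs to the tree. In the directed case, the same is true provided that

$$
|\alpha_i|\le\varepsilon L,\qquad|\beta_i|\le\varepsilon L,\qquad
\max_{j\ne i,h}(\alpha_j+\xi_{ji})\le(s_-+\varepsilon)L.
\tag{A.15}
$$

Indeed, (A.15) and $t_{ih}\geq -L$ give

$$
\widehat X_{ih}\ge(s_+-2\varepsilon)L>(s_-+3\varepsilon)L\ge\widehat X_{ji}\qquad(j\neq i,h).
$$

Every counted $i$ has $\xi_{ih}\ge(q-o(1))L$. By Lemma A.1(b), the probability of this event together with a failure of one of the first two conditions in (A.15) is at most $N^{-q^2-c}$. Given $z_h$ and a regular $z_i$, the third condition fails with probability at most $N^{-c}$. The expected number of counted stocks violating (A.15) is thus at most $N^{\theta-c}=o(D_N)$.

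The expected number of $h$ with $|x_h|\le R$ is bounded, so these conclusions hold simultaneously for all such $h$. Together with (A.9), they prove (a) for these stocks. Equations (A.9) and (A.13) cover $x_h\le-R$, while $\mathbb P(\max_hx_h>R)\le e^{-R}+o(1)$. Letting $R\to\infty$ proves (a).

**Step 6: A typical stock.** Fix $i$. By Step 2, the points $t_{ij}$ converge to a Poisson process of intensity $e^{-t}dt$. Whp, their maximum exceeds $-L$ and exceeds the second largest by more than $\eta$. By (A.7), $J(i)\in\mathcal B$ whp. Also whp, $i\notin\mathcal B$ and (A.15) holds with the maximum taken over all $j\ne i$.

As in Step 5, $iJ(i)$ is then a tree edge, with the stated direction in the directed case. By Markov's inequality, this holds for all but $o_p(N)$ stocks. The edges obtained are distinct, since each has exactly one endpoint outside $\mathcal B$. Only $o_p(N)$ tree edges remain, so all but $o_p(N)$ of these stocks are leaves. This proves (c). ∎

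### A.4 Proof of Proposition 2: Largest Degrees

The $x_h$ are independent, and $N\mathbb P(x_h>x)\to e^{-x}$. Their largest order statistics therefore converge jointly to $-\log\Pi_1,-\log\Pi_2,\dots$. These limits are almost surely distinct. Lemma A.2(a) gives (3.6) and shows that the $k$ largest degrees belong whp to the $k$ largest sender effects. The number of leaves follows from Lemma A.2(c). ∎

We record a consequence for the remaining proofs. If $Y$ is a form with $\operatorname{Cov}(Y,\beta)\to c_Y$, then every selected stock satisfies

$$
Y(z_h)=\bigl(c_Y/\tau+o_p(1)\bigr)L.
\tag{A.16}
$$

Indeed, a selected stock has $\beta_h=(\tau+o_p(1))L$, and $Y-c_Y\beta/\tau^2$ is asymptotically uncorrelated with $\beta$. For fixed $d>0$, Lemma A.1(b) gives

$$
\mathbb P\bigl(\beta\ge(\tau-o(1))L,\ |Y-c_Y\beta/\tau^2|>dL\bigr)\le N^{-1-c}.
$$

A union bound over the stocks proves (A.16).

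### A.5 Proof of Proposition 3: Spurious Transmitters

Since $\lambda\neq0$, we are in the directed case. Statements 1 and 2 follow from Lemma A.2(b) and (c), together with $D_N=N^{\theta+o(1)}$. For statement 3, write

$$
X_{ih}-X_{hi}=(\beta_h-\alpha_h)+(\alpha_i-\beta_i+\xi_{ih}-\xi_{hi}).
$$

The limiting covariance of $\beta-\alpha$ with $\beta$ is at least $\tau_+(\tau_+-\tau_-)>0$. By (A.16), the first term is at least $(\tau_+-\tau_--o_p(1))L$ at each selected stock. Given any regular $z_h$, the second term is a form in $z_i$. Whp, its absolute value exceeds $(\tau_+-\tau_-)L/2$ for at most $N^{1-c}$ stocks $i$, simultaneously for all $h$. This proves statement 3.

The usual standard error of $\widehat A_{12}$ is $(1+O(\epsilon_N))\sqrt{(1-a^2)/(n(1-\rho^2))}$. By (A.1), the Granger statistic for $h\to i$ is

$$
\sqrt{(1-\rho)/(1+\rho)}\;V_{ih}+o_p(1),
$$

uniformly over pairs. By (A.4), $V_{ih}$ is the sum of $\psi_h^+$, a form in $z_i$, and a term that is uniformly $O_p(1)$. The limiting covariance of $\psi^+$ with $\beta$ is $\lambda\rho/(\sigma(1-\rho))\ne0$. Thus (A.16) gives $|\psi_h^+|\ge cL$ whp at each selected stock. The same counting argument proves statement 4. ∎

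### A.6 Proof of Proposition 4: Comparison of the Portfolios

If $a=0$, both methods have $\lambda_1=\lambda_2=0$, and hence the same $\beta$ and the same map $J$. Proposition 2 and Lemma A.2(c) give the result.

Suppose that $a\ne0$, and use primes for the Pearson quantities. In (A.5), the statistic $\langle F,e_i\rangle$ has a nonzero coefficient in $\beta_i'$ and is absent from $\beta_i$. The limiting correlation $\varrho$ of $\beta$ and $\beta'$ is therefore less than one. By (A.16), stocks selected by GFEVD have $\beta'_h=(\varrho\tau'+o_p(1))L$. Those selected by Pearson have $\beta'_h=(\tau'+o_p(1))L$. The two sets are whp disjoint.

Given a regular $z_i$,

$$
\operatorname{Var}\Bigl(\frac{Y_{ij}}s+\frac{Y'_{ij}}{s'}\Bigr)
\le2+2\,\frac{\varrho\tau\tau'+1}{ss'}+o(1).
$$

The right side is bounded away from four because $\tau\tau'+1\le ss'$. By Lemma A.1(b), whp no $j$ makes this sum as large as $(2-o(1))L$. The two separate maxima are each $(1+o_p(1))L$, so $J(i)\ne J'(i)$ whp. This holds for all but $o_p(N)$ stocks.

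By Lemma A.2(c), all but $o_p(N)$ common edges have the form $\{i,J(i)\}=\{i',J'(i')\}$ with $J'(i')\in\mathcal B'$. For such an edge, either $J(i)=J'(i)$ or $i\in\mathcal B'$. Each possibility accounts for $o_p(N)$ edges. ∎

### A.7 Proof of Proposition 5: Unequal Loadings

Sections A.1–A.6 allow every fixed $\nu\ge0$, and the stated values of $\kappa$ are the limiting variances of $\beta$ obtained from (A.5) and (A.6).

For each method, $\zeta$ is a form whose limiting correlation $\varrho$ with $\beta$ is less than one, because $\kappa_0>0$. By (A.16), every selected stock has $\zeta_h=(\varrho+o_p(1))L$. The center of the population star whp maximizes $\zeta_i$, and $\max_i\zeta_i=(1+o_p(1))L$. It is therefore whp not selected. ∎
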